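# Proportional Group Fair Division and One-Sided Discrepancy with Arbitrary Entitlements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indivisible goods are divided among $k$ groups of sizes $n_1,\dots,n_k$. The agents have nonnegative additive valuations, and group $i$ is entitled to a fraction $w_i$ of the goods. Let $\mathrm{PROP}$ be the least $c$ for which proportionality up to $c$ goods can always be guaranteed, and let $n=\sum_i n_i$. For an explicit function $\kappa$ of the sizes and entitlements, we prove that $\mathrm{PROP}=O(\kappa)$ and $\kappa=O(\mathrm{PROP}+\max_i w_i\ln(1+n_i))$. This determines $\mathrm{PROP}$ for all sizes and entitlements, up to a constant factor and an additive $O(\ln n)$.

For equal entitlements we obtain $\mathrm{PROP}=\Theta(\sqrt{n/k})$ with no additive term. This removes the polylogarithmic gap in a theorem of Shekhovtsov, Sokolov, Cherniavskii and Kupavskii.

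## 1 Introduction

### 1.1 Fair division

In group fair division, all members of a group enjoy the same bundle but may disagree about its value. There are $k\ge2$ groups of sizes $\mathbf n=(n_1,\dots,n_k)$, with $n=\sum_i n_i$ agents in total. Every agent has a nonnegative additive valuation on a finite set $G$ of goods. Groups of different sizes often have different claims, so we also fix *entitlements* $\mathbf w=(w_1,\dots,w_k)$, where $w_i>0$ and $\sum_iw_i=1$.

**Definition 1.** A partition $G=B_1\sqcup\dots\sqcup B_k$ is *proportional up to $c$ goods* if for every agent, say of group $i$ and with valuation $\mu$, there is a set $T\subseteq G\setminus B_i$ with $|T|\le c$ and
$$\mu(B_i)+\mu(T)\ge w_i\,\mu(G).$$
Let $\mathrm{PROP}(\mathbf n,\mathbf w)$ be the least positive integer $c$ such that every instance has such a partition.

For equal entitlements, Manurangsi and Meka [MM26] proved the upper bound $O(\sqrt{n_{\max}})$, where $n_{\max}=\max_i n_i$. Shekhovtsov, Sokolov, Cherniavskii and Kupavskii showed that the relevant quantity is the average size.

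**Theorem 1 ([SSCK26]).** *If all $w_i=1/k$, then*
$$\Omega\Big(\sqrt{\tfrac nk}\Big)\le \mathrm{PROP}(\mathbf n,\mathbf w)\le O\Big(\sqrt{\tfrac nk\big(1+\ln^{3/2}(n_{\max}k/n)\big)}\Big).$$

We close this gap as a special case of a theorem for arbitrary entitlements. In that generality a new parameter replaces the average size. Put $\bar w_i=\min(w_i,1-w_i)$.

**Definition 2.** Let $\kappa=\kappa(\mathbf n,\mathbf w)$ be the least real $c\ge1$ such that
$$\sum_{i:\ \bar w_i\ge t}\bar w_i\ln\Big(1+\frac{n_it}{c\,\bar w_i}\Big)\le c\sum_{j=1}^k\min(\bar w_j,t)\qquad\text{for all }t>0.\tag{1}$$

Condition (1) is monotone in $c$ and holds for $c=\sqrt{n_{\max}}$. To interpret it, consider $m=c/t$ goods and suppose that all $w_i\le1/2$. Group $j$ can spare $\min(w_jm,c)$ of these goods. A group whose share is $M=w_im\ge c$ may need about $\frac Mc\ln(1+n_i/M)$ goods beyond that share. Condition (1) asks that supply cover demand for every $m$.

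**Theorem 2.** *Let $k\ge 2$, let $\mathbf n$ and $\mathbf w$ be arbitrary, and put $\lambda=\max_iw_i\ln(1+n_i)\le\ln n$. With absolute implied constants,*
$$\mathrm{PROP}(\mathbf n,\mathbf w)=O(\kappa),\qquad \kappa=O\big(\mathrm{PROP}(\mathbf n,\mathbf w)+\lambda\big),\qquad \mathrm{PROP}(\mathbf n,\mathbf w)=\Omega\big(\sqrt{n/k}\big).$$

**Corollary 3.** *There are absolute constants $C_0,\varepsilon_0>0$ for which the following holds.*

1. *If $\max_i w_i=O(1/k)$, and in particular for equal entitlements, then $\mathrm{PROP}=\Theta(\sqrt{n/k})$.*
2. *If $\kappa\ge C_0\lambda$ or $\lambda\le\sqrt{n/k}$, then $\mathrm{PROP}=\Theta(\kappa)$.*
3. *Let $N\ge2$ and $0<\varepsilon\le\varepsilon_0$. Take two groups of size $N$, each entitled to $(1-\varepsilon)/2$, and $N$ groups of size one, each entitled to $\varepsilon/N$. Then $\mathrm{PROP}=\Theta\big(\varepsilon^{-1}\ln(1+\varepsilon\sqrt N)\big)$.*

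In the last example $n/k<3$, yet the entitlements alone move the answer between $\ln N$ and $\sqrt N$.

The term $\lambda$ cannot be deleted from Theorem 2 (see Section 4.2). Outside cases 1 and 2 of the corollary we have $\mathrm{PROP}=O(\ln n)$, and there we do not determine its exact order in general.

**Our contributions.**

- We prove bounds for all sizes and entitlements that match up to a constant factor and the additive term $\lambda$.
- We prove a rounding theorem that controls every individual loss and, simultaneously, an exponential moment of the losses in every group.
- We give a fractional, multiscale form of gifting that loses only a constant factor, however many scales are involved.

### 1.2 Discrepancy

In the discrepancy version of the problem, group $i$ is a family $N_i$ of $n_i$ rows $a\in[0,1]^G$. We write $a(Z)=\sum_{g\in Z}a(g)$.

**Definition 3.** The *one-sided discrepancy* $\mathrm{disc}_>(\mathbf n,\mathbf w)$ is the least real $c$ such that, for every $G$ and all such families, some partition satisfies $a(B_i)\ge w_ia(G)-c$ for all $i$ and $a\in N_i$.

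The following reduction adapts an argument from [MS22, MM26].

**Lemma 4.** $\mathrm{disc}_>(\mathbf n,\mathbf w)\le\mathrm{PROP}(\mathbf n,\mathbf w)\le2\,\mathrm{disc}_>(2\mathbf n,\mathbf w)+1$.

*Proof.* For the first inequality, regard the rows as valuations.

For the second, put $d=\mathrm{disc}_>(2\mathbf n,\mathbf w)>0$. Given a valuation $\mu$ in group $i$, let $H$ consist of its $\min(|G|,\lceil d/(1-w_i)\rceil)$ best goods, and let $\tau$ be the least value in $H$. Replace $\mu$ by the two rows $\mathbf 1_H$ and $\mu\mathbf 1_{G\setminus H}/\tau$, where the second row is zero if $\tau=0$. Take a partition with error at most $d$.

The first row gives $|H\setminus B_i|\le(1-w_i)|H|+d\le2d+1$. If $H\neq G$, the second gives
$$\mu(B_i\cup H)\ge w_i\mu(G)+(1-w_i)\mu(H)-d\tau\ge w_i\mu(G).$$
If $H=G$, the same conclusion is trivial. So $T=H\setminus B_i$ works. ∎

Since $\kappa(2\mathbf n,\mathbf w)\le2\kappa(\mathbf n,\mathbf w)$, Theorem 2 follows from the next statement.

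**Theorem 5.** *Let $d=\mathrm{disc}_>(\mathbf n,\mathbf w)$. Then $d=O(\kappa)$, $\ \kappa=O(d+\lambda+1)$, and $\sqrt{n/k}=O(d+1)$.*

**Our techniques.** Gifting was introduced in [SSCK26]: demanding groups receive some goods in advance, which lets their agents tolerate larger rounding errors. With unequal entitlements, gifts of whole goods can be too expensive, because group $j$ loses up to $w_j$ on each of them. Our gifts are fractional, and at each scale they are paid for by groups that can afford them.

We round the goods in batches, starting with those that are hardest to round. Splitting the permitted error among the batches would lose an unbounded factor. Instead, every batch may consume half of a row's remaining slack, and an exponential moment shows that few rows ever run low.

The lower bound keeps the layout of [SSCK26], in which disjoint blocks force a surplus and all-ones rows limit the supply. We use different blocks, which produce the logarithm in (1).

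**Organization.** The rounding theorem is stated in Section 1.3 and proved in Section 2. Section 3 contains the upper bound of Theorem 5. Section 4 contains the lower bounds and the proof of Corollary 3.

### 1.3 Discrepancy and rounding with a surplus

Guo, Fang and Lu [GFL26] recently proved the Komlós conjecture. We use the main lemma of the simplified proof by Karingula and Lovett.

**Theorem 6 ([KL26, Lemma 1.4]).** *Let $P$ be a finitely supported probability distribution on $\mathbb R^d$ with mean $\mu(P)$. Let $v_1,\dots,v_N\in\mathbb R^d$ satisfy $d_{\rm TV}(P,P+6v_j)\le1/3$ for all $j$. Then $\mu(P)+\sum_j\varepsilon_jv_j\in\operatorname{conv}(\operatorname{supp}P)$ for some signs $\varepsilon_j\in\{-1,1\}$.*

Call group $i$ *heavy* if $w_i>1/2$ and *light* otherwise. For a vector $x_i$ associated with group $i$, put $\bar x_i=x_i$ if $i$ is light and $\bar x_i=\mathbf 1-x_i$ if $i$ is heavy.

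**Theorem 7 (Rounding with a surplus).** *There is an absolute constant $D\ge1$ with the following property. Let $U$ be a finite set. Suppose that each group $i$ has a family $N_i$ of rows in $[0,1]^U$, a target $p_i\in[0,1]^U$ and a rate $\theta_i>0$, and that each row has a slack $c_a>0$. Assume that*

- **(R1)** *$\sum_i(p_i+D\theta_i\bar p_i)\le\mathbf 1$, and $D\theta_i\le1$ if $i$ is heavy;*
- **(R2)** *$\sum_{a\in N_i}a(g)\,c_a^{-2}e^{-\theta_ic_a/4}\le1/D$ for all $i$ and $g\in U$.*

*Then there are disjoint sets $Z_i\subseteq U$ such that the new slacks $c'_a=c_a+a(Z_i)-\langle a,p_i\rangle$, for $a\in N_i$, satisfy*
$$c'_a\ge c_a/2\qquad\text{and}\qquad\sum_{a\in N_i}e^{-\theta_ic'_a}\le H_i+\min(H_i,1/\theta_i),\quad\text{where } H_i=\sum_{a\in N_i}e^{-\theta_ic_a}.$$

### 1.4 Related work

**Group fair division.** Manurangsi and Suksompong [MS22] connected group fairness with discrepancy, and stronger lower bounds followed in [CLS25, MM26]. Dupré la Tour [D26] studied couples and the role of $n-k$ for envy-freeness. For single agents with arbitrary entitlements, proportionality up to one good is always attainable [AMS20].

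**Discrepancy.** The use of Fisher information in this area goes back to Smirnov and Vershynin [SV26] and to [GFL26]. Akbas and Sra [AS26] bound the Fisher information of a Gaussian density multiplied by a barrier, and Lemma 9 uses the same device. Rounding one binary digit at a time is due to Lovász, Spencer and Vesztergombi [LSV86]. Its multicolor form, which pairs odd numerators, also appears in [AS26]. Our exponential potential is a one-sided relative of Spencer's hyperbolic cosine potential [S77].

### 1.5 Notation

We write $[r]=\{1,\dots,r\}$. The Euclidean norm is $\|\cdot\|$, and $e_j$ is a standard basis vector. Inequalities between vectors hold coordinatewise. Families of rows may contain repetitions.

## 2 Proof of Theorem 7

We begin with two standard facts. Call a probability measure on $\mathbb R^J$ *admissible* if its density is proportional to $e^{-\|\gamma\|^2/800}f(\gamma)$, where $f$ is bounded, even and log-concave.

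**Lemma 8.** *Let $\gamma$ have an admissible law, let $b\ne0$, and put $Y=\langle b,\gamma\rangle$. Then $\mathbb Ee^{Y}\le e^{200\|b\|^2}$, and for every $s>0$,*
$$\frac{\Pr(s<|Y|<2s)}{\Pr(|Y|\le s)}\le4\exp\Big(-\frac{s^2}{800\|b\|^2}\Big).$$

*Proof.* Let $\Psi$ be the convolution of $f$ with $e^{-\|\cdot\|^2/800}$. It is even, and it is log-concave by Prékopa's theorem that marginals of log-concave functions are log-concave. Hence it is largest at $0$. Completing the square gives $\mathbb Ee^Y=e^{200\|b\|^2}\Psi(400b)/\Psi(0)$, which proves the first bound.

Chernoff's argument now gives $q:=\Pr(|Y|>s)\le2\exp(-s^2/(800\|b\|^2))$. The density of $Y$ is even and log-concave, so it is nonincreasing on $[0,\infty)$. The ratio is therefore at most $\min(1,q/(1-q))\le2q$. ∎

Put $K=10^5$.

**Lemma 9.** *Let finitely many vectors $b_a\in\mathbb R^J$ be divided into classes $N_i$, so that for each $j\in J$ the vectors with $b_a(j)\ne0$ lie in at most two classes. Let $\rho\ge1$, $r_a>0$ and $\omega_a\ge0$. Assume that*
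$$\sum_{a\in N_i}\big(b_a(j)/r_a\big)^2e^{-\rho r_a}\le1/K\qquad\text{for all }i,j.$$
*Then there is $\varepsilon\in\{-1,1\}^J$ such that the numbers $X_a=\langle b_a,\varepsilon\rangle-K\rho\|b_a\|^2$ satisfy $X_a\le r_a$ for all $a$, and*
$$\sum_{a\in N_i}\omega_ae^{X_a}\le\sum_{a\in N_i}\omega_a+K\max_j\sum_{a\in N_i}\omega_a|b_a(j)|\qquad\text{for all }i.$$

*Proof.* Put $h_a=K\rho\|b_a\|^2$ and $\ell_i=\sum_{a\in N_i}\omega_ae^{-h_a}b_a$. The *tests* are the pairs $(b,s)$ of the form $(b_a,(r_a+h_a)/2)$ or $(\ell_i,K\|\ell_i\|_\infty/2)$ with $b\neq0$. Define the symmetric closed convex sets
$$Q_i=\Big\{\gamma:\ \sum_{a\in N_i}2\omega_ae^{-h_a}\big(\cosh\langle b_a,\gamma\rangle-1\big)\le\sum_{a\in N_i}\omega_a(1-e^{-h_a})\Big\}.$$
Let $Q$ be the set of $\gamma\in\bigcap_iQ_i$ with $|\langle b,\gamma\rangle|\le2s$ for every test.

It suffices to find a sign vector $\varepsilon\in Q$. Indeed, the tests of the first kind then give $X_a\le r_a$. The inequality $e^x\le1+x+2(\cosh x-1)$ gives
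$$\sum_{a\in N_i}\omega_ae^{X_a}\le\sum_{a\in N_i}\omega_a+\langle\ell_i,\varepsilon\rangle\le\sum_{a\in N_i}\omega_a+K\|\ell_i\|_\infty,$$
which implies the second assertion.

*A measure on $Q$.* Let $\varphi(u)$ equal $1$ for $|u|\le1$, equal $\cos^2(\pi(|u|-1)/2)$ for $1\le|u|\le2$, and vanish elsewhere. This function is even and log-concave, and its derivative is Lipschitz. Moreover, $\varphi\cdot(-\ln\varphi)''=\pi^2/2$ for $1<|u|<2$. Let $P$ have density proportional to
$$e^{-\|\gamma\|^2/800}\prod_{(b,s)}\varphi\big(\langle b,\gamma\rangle/s\big)\prod_i\mathbf 1_{Q_i}(\gamma).$$
All factors are positive near the origin. The measure $P$ is admissible, and it stays admissible if some non-Gaussian factors are removed.

*Shifting the measure.* Fix $j$. Obtain $P'$ from $P$ by removing the indicators of the at most two classes that meet coordinate $j$. By Lemma 8 and convexity,
$$\mathbb E_{P'}\,2(\cosh\langle b_a,\gamma\rangle-1)\le2(e^{200\|b_a\|^2}-1)\le\tfrac{400}K(e^{h_a}-1).$$
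Markov's inequality gives $P'(Q_i)\ge1-400/K$. Hence $d_{\rm TV}(P,P')\le800/K$.

Write the density of $P'$ as $e^{-V}$. Along every line parallel to $e_j$, the remaining indicators are constant. On such a line the density has a locally Lipschitz derivative with Gaussian decay, so its second derivative integrates to zero. Therefore
$$I:=\mathbb E_{P'}(\partial_jV)^2=\mathbb E_{P'}\,\partial_j^2V.$$
The Gaussian factor contributes $1/400$ to the right side. Consider a test $(b,s)$, put $Y=\langle b,\gamma\rangle$, and let $P''$ be $P'$ without the factor of this test. By Lemma 8, the test contributes
$$\frac{\pi^2b(j)^2}{2s^2}\cdot\frac{P''(s<|Y|<2s)}{\mathbb E_{P''}\varphi(Y/s)}\le\frac{20\,b(j)^2}{s^2}\exp\Big(-\frac{s^2}{800\|b\|^2}\Big).$$
For $b=b_a$ we have $s\ge r_a/2$ and $s^2\ge r_ah_a$, so the contribution is at most $80(b_a(j)/r_a)^2e^{-\rho r_a}$. For $b=\ell_i$ it is at most $80/K^2$. At most two classes contribute, and so
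$$I\le\tfrac1{400}+\tfrac{160}K+\tfrac{160}{K^2}<\tfrac1{225}.$$
By Cauchy–Schwarz, $d_{\rm TV}(P',P'+6e_j)\le3\,\mathbb E_{P'}|\partial_jV|\le3\sqrt I<1/5$. It follows that $d_{\rm TV}(P,P+6e_j)<1/5+1600/K<1/4$.

*Discretization.* Condition $P$ on a centered ball so large that all these distances stay below $1/3$. Then round to the nearest point of $N^{-1}\mathbb Z^J$, where $N$ is a positive integer. Rounding commutes with the shifts and does not increase total variation. The resulting distribution is symmetric and finitely supported. By Theorem 6, some sign vector is within $\ell_\infty$-distance $1/N$ of $Q$. Since $N$ is arbitrary and $Q$ is closed, $Q$ contains a sign vector. ∎

*Proof of Theorem 7.* Take $D=250K$. Choose $T$ and vectors $x_i^T$ with entries in $2^{-T}\mathbb Z$ such that
$$p_i+\tfrac D2\theta_i\bar p_i\le x_i^T\le p_i+D\theta_i\bar p_i.$$
This is possible because the two bounds coincide only where $p_i(g)\in\{0,1\}$. Give the remainder $\mathbf 1-\sum_ix_i^T\ge0$ to a dummy group with no rows. We construct fractional allocations $x^{T-1},\dots,x^0$, where $x^\tau$ has entries in $2^{-\tau}\mathbb Z$. The set $Z_i$ will be the support of $x_i^0$.

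*Weights.* Fix a group and omit its index. Put
$$\eta=\min\Big(\theta,\frac1{100K}\Big),\qquad\delta_\tau=8K\eta^2\sum_{t=1}^\tau2^{-t/2}\le20K\eta^2\le\frac\eta5,$$
$$\omega_a^\tau=\exp\big(-\theta c_a+\langle a,\ \theta p-\eta x^\tau+\delta_\tau\bar x^\tau\rangle\big).$$
Since $\eta\le\theta$ and $\delta_0=0$, we have $\omega_a^0\ge e^{-\theta c'_a}$.

We also have $\omega_a^T\le e^{-\theta c_a}$. For a light group this follows from $(\eta-20K\eta^2)(1+125K\theta)\ge\theta$, which holds for both possible values of $\eta$. For a heavy group, (R1) gives $\eta=\theta$, and then $\theta(p-x^T)+\delta_T\bar x^T\le(-125+20)K\theta^2\bar p\le0$.

*One step.* Let $\tau\ge1$. For each good $g$, the integers $2^\tau x_i^\tau(g)$, including that of the dummy group, have an even sum. Pair up the groups for which this integer is odd, and let $J$ be the set of all pairs over all goods. A sign for a pair determines which of its two groups passes $2^{-\tau}$ of the good to the other. Every $\varepsilon\in\{-1,1\}^J$ thus defines a valid $x^{\tau-1}$.

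Define $b_a\in\mathbb R^J$ by
$$\langle b_a,\varepsilon\rangle=(-\eta\pm\delta_{\tau-1})\langle a,x^{\tau-1}-x^\tau\rangle,$$
with the plus sign for light groups and the minus sign for a heavy group. If $j$ is a pair at $g$ containing the group of $a$, then $|b_a(j)|\le2\eta2^{-\tau}a(g)$ and $\bar x^\tau(g)\ge2^{-\tau}$. All other entries of $b_a$ vanish. Hence $\|b_a\|^2\le4\eta^22^{-\tau}\langle a,\bar x^\tau\rangle$.

Set $\rho=2\cdot2^{\tau/2}$ and $r_a=2^{-\tau/2}\theta c_a/5$. Then $K\rho\|b_a\|^2\le(\delta_\tau-\delta_{\tau-1})\langle a,\bar x^\tau\rangle$. In the notation of Lemma 9, this means that
$$\omega_a^{\tau-1}\le\omega_a^\tau e^{X_a}.$$
Moreover, $(b_a(j)/r_a)^2\le100\,a(g)c_a^{-2}$ and $\rho r_a\ge\theta c_a/4$. So (R2) implies the hypothesis of Lemma 9. We choose $\varepsilon$ by that lemma, with the weights $\omega_a^\tau$.

*Summing over the steps.* The numbers $r_a$ add up to less than $\theta c_a/2$ over all $\tau$. Thus $\omega_a^\tau\le e^{-\theta c_a/2}$ for every $\tau$, and in particular $c'_a\ge c_a/2$.

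In step $\tau$, the total weight of the group increases by at most
$$2K\eta2^{-\tau}\max_g\sum_aa(g)\omega_a^\tau.$$
This is at most $2^{-\tau}/50$ times the current total, so over all steps the total at most doubles. On the other hand, $u^2e^{-u/4}\le9$ for $u\geq 0$, so $\omega_a^\tau\le9\theta^{-2}c_a^{-2}e^{-\theta c_a/4}$. By (R2), the increase is also at most $18K\eta2^{-\tau}/(D\theta^2)\le2^{-\tau}/\theta$. Together these give $\sum_a\omega_a^0\le H+\min(H,1/\theta)$. ∎

## 3 Upper Bound in Theorem 5

Put $C=2^{20}D$ and $c=C\kappa$. Given the families $N_i$, we construct a partition with error at most $3c$.

Define the *supply function* $S(m)=\sum_{j\text{ light}}\min(w_jm,c)$. For a heavy group $i$, we have $\min(\bar w_im,c)\le S(m)$. So (1), applied to $\kappa$ with $t=c/m$, implies
$$\sum_{i:\ \bar w_im\ge c}\frac{\bar w_im}c\ln\Big(1+\frac{n_i}{\bar w_im}\Big)\le\frac2CS(m)\qquad\text{for all }m>0.\tag{2}$$

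**Scales.** Let there be $k'\ge1$ light groups, with total entitlement $W$. Let $L\ge1$ be the least integer with $4^L\ge k'$, and put $S_s=4^sc$.

Set $m_0=c/W$, so that $S(m_0)=S_0$. For $0<s<L$, choose $m_s$ with $S(m_s)=S_s$. Finally, set $m_L=\max(4m_{L-1},|G|,c/\min_i\bar w_i)$, and note that $S(m_L)\le S_L$. By concavity of $S$, we have $m_{s+1}\ge4m_s$. Hence $\sigma_s=S_s/m_s$ is nonincreasing in $s$.

For light $j$ and $0\le s<L$, define the *budget*
$$\beta_{j,s}=\min(w_jm_s,c)-\min(w_jm_{s-1},c),$$
where $m_{-1}=0$. Then
$$0\le\beta_{j,s}\le w_jm_s,\qquad\sum_s\beta_{j,s}\le c,\qquad\sum_j\beta_{j,s}\ge S_s/2.\tag{3}$$

**Rates.** Let $s_i\le L$ be the least $s\ge0$ with $\bar w_im_s\ge c$. A heavy group has $\bar w_i=W$, and hence $s_i=0$. For $0\le s\le L$, put
$$\Lambda_{i,s}=\min_{\max(s,s_i)\le q\le L}\Big[\ln\Big(1+\frac{n_i}{\bar w_im_q}\Big)+(q-s)\ln8\Big],\qquad\theta_{i,s}=\frac{64\Lambda_{i,s}}c.$$
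Let $r_i$ be the least $s$ with $\Lambda_{i,s}\le\ln(8+8n_i/c)$. Taking $q=s=s_i$ shows that $r_i\le s_i$.

**Lemma 10.** *The following hold.*

- *(a) For $s<L$, we have $\Lambda_{i,s+1}\le\Lambda_{i,s}\le\Lambda_{i,s+1}+\ln8$. If also $\Lambda_{i,s}\ge1$, then $\Lambda_{i,s+1}\le\Lambda_{i,s}-1/2$.*
- *(b) $D\sum_{i:\,s_i\le s}\bar w_i\theta_{i,s}\le\sigma_s/64$.*
- *(c) $\sum_in_ie^{-\Lambda_{i,s}}/c\le4S_s/C$.*
- *(d) $n_ie^{-\Lambda_{i,r_i}}/c^2\le1/D$.*

*Proof.* (a) Every $q$ allowed for $s+1$ is allowed for $s$, which gives $\Lambda_{i,s}\le\Lambda_{i,s+1}+\ln8$. If the minimum for $s$ is attained at some $q>s$, then $\Lambda_{i,s+1}\le\Lambda_{i,s}-\ln8$. Otherwise $\Lambda_{i,s}=\ln(1+x)$ and $\Lambda_{i,s+1}\le\ln(1+x/4)$, where $x=n_i/(\bar w_im_s)$. These logarithms differ by more than $1/2$ when $x\ge e-1$.

(b) Take $q=s$ and use (2). The left side is at most $128D\sigma_s/C$.

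(c) For $M>0$ we have $n_i/(1+n_i/M)\le M\ln(1+n_i/M)$. The number $e^{-\Lambda_{i,s}}$ is a maximum over $q$, which we bound by the sum over $q$. By (2), the left side of (c) is at most $\sum_{q\ge s}8^{s-q}\cdot2S_q/C\le4S_s/C$.

(d) If $r_i=0$, then (c) bounds the left side by $4/C$. Otherwise (a) gives $\Lambda_{i,r_i}>\ln(1+n_i/c)$, and the left side is at most $1/c\le 1/C$. ∎

### 3.1 The fractional gifting procedure

The procedure maintains the set $R$ of remaining goods, gifts $y_i(g)$, loads $\ell(g)$ and slacks $c_a$. Initially $R=G$, all bundles are empty, all gifts and loads are zero, and all slacks equal $c$. There are phases $s=0,\dots,L$. Group $i$ *participates* in phase $s$ if $s\ge r_i$. Each phase has three steps.

**Step 1: gifts** (skipped when $s=L$). Put $F_{i,s}(u)=u^{-2}e^{-\theta_{i,s+1}u/8}$. Go once through all pairs $(i,g)$ with $i$ participating and $g\in R$. As long as
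$$\ell(g)<\frac{\sigma_s}4\qquad\text{and}\qquad\sum_{a\in N_i}a(g)F_{i,s}(c_a)>\frac1{4D},$$
increase $y_i(g)$ continuously at rate $1$. At the same time, increase $\ell(g)$ at rate $1+D\theta_{i,s}$, and increase $c_a$ at rate $a(g)$ for each $a\in N_i$.

**Step 2: payments.** Let $U_s=\{g\in R:\ell(g)\ge\sigma_s/4\}$ if $s<L$, and let $U_L=R$. The *demand* on $g\in U_s$ is
$$d(g)=\ell(g)+D\sum_{i:\,s_i\le s}\bar w_i\theta_{i,s}.$$
Put $s'=\max(s-1,0)$. Split $d(g)$ into payments $d_j(g)$ by the light groups, in proportion to $\beta_{j,s'}$. A heavy group pays $0$. Define
$$z_i(g)=\begin{cases}w_i-d_i(g)&\text{if }s\ge s_i,\\0&\text{if }s<s_i.\end{cases}$$

**Step 3: rounding.** Apply Theorem 7 to $U_s$ and the participating groups, with targets $p_i=z_i+y_i$, rates $\theta_{i,s}$ and the current slacks. Add $Z_i$ to $B_i$, replace $c_a$ by $c'_a$, and remove $U_s$ from $R$.

### 3.2 Analysis of the procedure

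We must show that Theorem 7 applies in every phase. We argue by induction, so in the next three claims we assume that all phases before $s$ have been completed. The first claim says that few rows run low on slack.

**Claim 11.** *Let $r_i\le q<s$. At the end of phase $q$, at most $8n_ie^{-2\Lambda_{i,q}}$ rows of $N_i$ have slack below $c/4$.*

*Proof.* Omit the index $i$ from $\Lambda$ and $\theta$. The claim is trivial if $\Lambda_q<1$, so assume $\Lambda_q\ge1$. By Lemma 10(a), the numbers $\Lambda_{r_i},\dots,\Lambda_q$ decrease in steps of at least $1/2$. Define
$$\gamma_{r_i}=c,\qquad\gamma_{t+1}=\gamma_t-\frac{\alpha_t}{\theta_t},\qquad\alpha_t=\min\Big(1,\frac{c\,e^{64\Lambda_t}}{n_i}\Big).$$

We show that for $r_i\le t\le q$, the sum $\sum_{a\in N_i}e^{-\theta_tc_a}$ is at most $n_ie^{-\theta_t\gamma_t}$ at the start of phase $t$, and at most $n_ie^{-\theta_t\gamma_{t+1}}$ at its end. The first bound is an equality for $t=r_i$. Step 1 can only decrease the sum. Since $\theta_t\ge1/c$ and $\gamma_t\le c$, Theorem 7 bounds the sum after Step 3 by
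$$n_ie^{-\theta_t\gamma_t}\Big(1+\min\Big(1,\frac{e^{\theta_t\gamma_t}}{n_i\theta_t}\Big)\Big)\le n_ie^{-\theta_t\gamma_t}(1+\alpha_t)\le n_ie^{-\theta_t\gamma_{t+1}}.$$
Jensen's inequality lets us replace $\theta_t$ by the smaller rate $\theta_{t+1}$ on both sides of this bound. This continues the induction.

It remains to estimate $c-\gamma_{q+1}=\frac c{64}\sum_t\alpha_t/\Lambda_t$. The values $\alpha_t<1$ decrease geometrically and contribute at most $2$ to the sum. If some $\alpha_t$ equals $1$, let $\Lambda_*\ge1$ be the least $\Lambda_t$ with $\alpha_t=1$. Then $n_i/c\le e^{64\Lambda_*}$, so the definition of $r_i$ gives $\Lambda_t\le\ln16+64\Lambda_*\le67\Lambda_*$ for all $t\ge r_i$. The terms with $\alpha_t=1$ therefore contribute at most $1+2\ln67<10$.

Hence $\gamma_{q+1}\ge c/2$. By Markov's inequality, at most $n_ie^{-\theta_qc/4}=n_ie^{-16\Lambda_q}$ rows have slack below $c/4$. ∎

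**Claim 12.** *The total load created in phases $0,\dots,s$ is at most $S_s/64$.*

*Proof.* Consider Step 1 of a phase $t\le s$ with $t<L$, and a participating group $i$. While a gift to $i$ is growing, the potential $\sum_{a\in N_i}\int_{c_a}^\infty F_{i,t}(u)\,du$ decreases at rate at least $1/(4D)$. So the gifts to $i$ in this phase total at most
$$4D\sum_{a\in N_i}c_a^{-1}e^{-\theta_{i,t+1}c_a/8},\tag{4}$$
where the slacks are taken at the start of phase $t$.

A row with $c_a\ge c/4$ contributes at most $\frac4ce^{-2\Lambda_{i,t+1}}\le\frac{256}ce^{-2\Lambda_{i,t}}$ to the sum. For any other row, let $q<t$ be the last phase that it began with slack at least $c/4$. Then $q\ge r_i$, and the row is one of those counted in Claim 11 for phase $q$. A slack at most halves in each phase, so now $c_a\ge2^{q-t}c/4$. Thus (4) is at most
$$2^{10}D\,\frac{n_i}c\sum_{q=0}^t2^{t-q}e^{-2\Lambda_{i,q}}.$$

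The load created is larger by the factor $1+D\theta_{i,t}$. Since $c\ge64D$, this factor is at most $1+\Lambda_{i,t}\le e^{\Lambda_{i,q}}$ for every $q\le t$. Summing over $i$ and using Lemma 10(c), we see that phase $t$ creates load at most
$$2^{10}D\sum_{q=0}^t2^{t-q}\,\frac{4S_q}C\le\frac{2^{13}D}CS_t=\frac{S_t}{128}.$$
Summing over $t\le s$ proves the claim. ∎

**Claim 13.** *We have $|U_s|\le m_s$, and every light group $j$ pays at most $\beta_{j,s'}/4$ in phase $s$. The hypotheses of Theorem 7 hold in Step 3 of this phase.*

*Proof.* The bound on $|U_s|$ follows from Claim 12 if $s<L$, and from $m_L\ge|G|$ if $s=L$.

*Payments.* Every $g\in U_s$ has $\ell(g)\le\sigma_{s'}/4$. Indeed, $g$ was not selected in any earlier phase, and Step 1 of phase $s$ never raises a load beyond $\sigma_s/4$. Lemma 10(b) and Claim 12 now give
$$d(g)\le\frac{\sigma_{s'}}2,\qquad\sum_{g\in U_s}d(g)\le\frac{S_s}{64}+\frac{m_s\sigma_s}{64}\le\frac{S_{s'}}8.$$
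By (3), we have $d_j(g)\le2d(g)\beta_{j,s'}/S_{s'}$. Hence $d_j(g)\le w_j$, and group $j$ pays at most $\beta_{j,s'}/4$ in this phase.

*Condition (R1).* We have just shown that $0\le z_i(g)\le w_i-d_i(g)$ for all $i$. So $\sum_iz_i(g)\le1-d(g)$. The rates do not increase with time, so $\sum_i(1+D\theta_{i,s})y_i(g)\le\ell(g)$. In particular, $p_i(g)\in[0,1]$.

If $s\ge s_i$, then $\bar p_i(g)\le\bar w_i+y_i(g)$, whether $i$ is light or heavy. Otherwise $i$ is light and $\bar p_i(g)=y_i(g)$. Therefore
$$\sum_i\big(p_i(g)+D\theta_{i,s}\bar p_i(g)\big)\le1-d(g)+\ell(g)+D\sum_{i:\,s_i\le s}\bar w_i\theta_{i,s}=1.$$
A heavy group has $\bar w_i=W=\sigma_0$, so Lemma 10(b) gives $D\theta_{i,s}\le D\theta_{i,0}\le1$.

*Condition (R2).* Step 1 only increases slacks, so it is enough to check (R2) for all $g\in R$ at the start of phase $s$. If $s=r_i$, all slacks in $N_i$ equal $c$, and Lemma 10(d) applies.

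Suppose $s>r_i$. Since $g\notin U_{s-1}$, the treatment of $(i,g)$ in phase $s-1$ ended with $\sum_aa(g)F_{i,s-1}(c_a)\le1/(4D)$. Each slack is now at least half of what it was then. Condition (R2) follows from the identity
$$(u/2)^{-2}e^{-\theta_{i,s}(u/2)/4}=4F_{i,s-1}(u).\qquad∎$$

*Proof of the upper bound in Theorem 5.* By Claim 13, all phases can be completed. Each gift is added to the slacks in Step 1 and subtracted again when its good is rounded. So the final slack of $a\in N_i$ is
$$c+a(B_i)-\langle a,z_i\rangle,$$
and this number is positive.

A heavy group has $z_i=w_i\mathbf 1$. A light group pays at most $c/2$ in total, by Claim 13 and (3), since each value of $s'$ occurs at most twice. In the phases before $s_i$, it also forgoes at most $w_i\sum_{s<s_i}m_s\le4c/3$. In both cases $\langle a,z_i\rangle\ge w_ia(G)-2c$, and hence
$$a(B_i)\ge w_ia(G)-3c.$$
Goods that lie in no bundle can be distributed arbitrarily, since the rows are nonnegative. ∎

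## 4 Lower Bound in Theorem 5

We first show that a single group can be forced to take more than its share.

**Lemma 14.** *Let $c\ge1$ and $0<w<1$, put $\bar w=\min(w,1-w)$, and let $N,m$ be positive integers. Put $M=\bar wm$ and $\Lambda=\ln(1+N/M)$. Assume that $M\ge4c$ and $w\Lambda\le c$. Then there are at most $N$ rows in $\{0,1\}^m$ such that every $Z\subseteq[m]$ with $a(Z)\ge w\,a([m])-c$ for all these rows satisfies*
$$|Z|\ge wm+\frac{M\Lambda}{2^{16}c}-3c.$$

*Proof.* We arrange goods in disjoint *packets* of $q$ goods each, and packets in disjoint *blocks*.

*Case 1: $\Lambda\ge64c$.* Here $w\le1/64$, so $M=wm$. Put $h=\lfloor\Lambda/2\rfloor\ge\Lambda/4$ and $q=\lfloor c/(wh)\rfloor+1\le2c/(wh)$. A block consists of $2h$ packets, and so has at most $4c/w$ goods. Form $\lfloor M/(4c)\rfloor\ge M/(8c)$ blocks.

Take as rows the indicators of all unions of $h$ packets from one block. There are at most $4^hM/4\le M(e^\Lambda-1)=N$ such rows. Since $whq>c$, the set $Z$ meets every such union. It therefore meets more than $h$ packets in each block, and
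$$|Z|\ge\frac{hM}{8c}\ge\frac{M\Lambda}{32c}\ge wm+\frac{M\Lambda}{64c}.$$

*Case 2: $\Lambda<64c$.* Put $q=\lfloor1/(2\bar w)\rfloor$. Then $1/4\le\bar wq\le1/2$, so $wq$ is at distance at least $1/4$ from every integer. Put
$$h=\max(1,\lfloor\Lambda/3\rfloor)\le22c,\qquad r=h\big\lceil(25c/h)^2\big\rceil.$$
Then $2c\le r\le1250c^2/h$. A block consists of $r$ packets.

Suppose that $Z$ contains $z_j$ goods from packet $j$ of a block. Put $\xi_j=z_j-wq$, so that $|\xi_j|\ge1/4$. Call $\xi$ *balanced* if $|\xi([r])|\le c$. In that case $(z_j)$, or $(q-z_j)$ if $w>1/2$, is a nonnegative integer vector with sum at most $r/2+c\le r$. So there are at most $\binom{2r}r\le4^r$ balanced vectors.

Fix a balanced $\xi$. For a uniformly random $T\subseteq[r]$, we have $2\xi(T)=\xi([r])+\sum_j\varepsilon_j\xi_j$ with independent uniform signs $\varepsilon_j$. We bound the lower tail by the standard splitting argument (compare [M90]). Divide $[r]$ into $h$ equal parts. The signed sum $Y$ over one part is symmetric, and it satisfies $\mathbb EY^2\ge r/(16h)$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives
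$$\Pr\big(Y\le-\tfrac18\sqrt{r/h}\big)\ge\tfrac3{32}>\tfrac1{11}.$$
With probability at least $11^{-h}$, this happens in every part. Then $\sum_j\varepsilon_j\xi_j\le-25c/8$, and so $\xi(T)<-c$.

Sample $2r\cdot11^h$ independent sets $T$. Since $4^re^{-2r}<1$, some outcome contains, for every balanced $\xi$, a set with $\xi(T)<-c$. Fix this family and add the set $[r]$. The corresponding unions of packets give at most $3r\cdot11^h$ rows, and these rows force $\xi([r])>c$.

Put $P=\min\big(2M,\ (N-1)/(3\cdot11^h)\big)$. Form $\lfloor P/r\rfloor$ blocks, each with its own copy of these rows. This uses at most $m$ goods and at most $N-1$ rows. As the last row, take the indicator of the goods outside the blocks. Then
$$|Z|-wm\ge c\lfloor P/r\rfloor-c\ge\frac{Ph}{1250c}-2c.$$

It remains to check that $Ph\ge(M\Lambda-1)/33$. If $\Lambda<6$, then $h=1$, and this follows from $2M\ge M\Lambda/3$ and $N\ge M\Lambda$. If $\Lambda\ge6$, then
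$$N-1\ge M(e^\Lambda-2)\ge3Me^{0.8\Lambda}\ge3M\cdot11^h.$$
So $P\ge M$, while $h\ge\Lambda/6$. ∎

### 4.1 Proof of the Lower Bound

Let $c\ge\max(1,d)$, where $d=\mathrm{disc}_>(\mathbf n,\mathbf w)$. For a positive integer $m$, put $I_m=\{i:\bar w_im\ge4c\}$. Suppose that $I_m\neq\varnothing$ and that
$$w_i\ln\Big(1+\frac{n_i}{\bar w_im}\Big)\le c\qquad\text{for all }i\in I_m.\tag{5}$$
A heavy group has the largest $\bar w_i$, so it lies in $I_m$.

Take $m$ goods. Give each group in $I_m$ the rows of Lemma 14, padded with zero rows. Give every other group all-ones rows. Consider a partition with error at most $c$. A group $j\notin I_m$ receives at least $w_jm-\min(\bar w_jm,c)$ goods, and Lemma 14 bounds the sizes of the other bundles. The sizes add up to $m$, so
$$\sum_{i\in I_m}\bar w_im\ln\Big(1+\frac{n_i}{\bar w_im}\Big)\le2^{18}c\sum_j\min(\bar w_jm,c).\tag{6}$$

First take $c=\max(1,d)$ and let $m\to\infty$. Condition (5) holds for large $m$, and in the limit (6) becomes $n\le2^{18}c^2k$. This proves $\sqrt{n/k}=O(d+1)$.

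Now take $c=\max(1,d,\lambda)$, so that (5) holds for every $m$. We verify (1) for $c'=2^{19}c$. We may assume $t\le\max_i\bar w_i$, since otherwise the left side of (1) vanishes. Put $m=\lceil c'/t\rceil\le2c'/t$. Every $i$ with $\bar w_i\ge t$ lies in $I_m$. The function $x\ln(1+n_i/x)$ is increasing, so (6) gives
$$\frac{c'}t\sum_{i:\ \bar w_i\ge t}\bar w_i\ln\Big(1+\frac{n_it}{c'\bar w_i}\Big)\le2^{18}c\cdot\frac{2c'}t\sum_j\min(\bar w_j,t).$$
This is (1) for $c'$. Hence $\kappa\le2^{19}\max(1,d,\lambda)$, and the proofs of Theorems 5 and 2 are complete. ∎

### 4.2 Proof of Corollary 3 and the additive term

*Part 1.* Put $w_{\max}=\max_iw_i$. The left side of (1) is at most $nt/c$, and it vanishes for $t>\max_i\bar w_i$. For the remaining $t$,
$$\sum_j\min(\bar w_j,t)\ge t\,\frac{\sum_j\bar w_j}{\max_j\bar w_j}\ge\frac t{w_{\max}},$$
because the middle ratio equals $1/w_{\max}$ if all groups are light and $2$ otherwise. So $\kappa\le\sqrt{nw_{\max}}$, and Theorem 2 applies.

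*Part 2* is immediate from Theorem 2.

*Part 3.* Assume $\varepsilon\le1/3$ and put $w=(1-\varepsilon)/2$. For $t\le\varepsilon/N$, condition (1) holds whenever $c\ge2$. For $t>w$ it is trivial. In between, it reads
$$2w\ln\Big(1+\frac{Nt}{cw}\Big)\le c(2t+\varepsilon).$$
Since $\ln(1+\alpha t)\le(1+t/\varepsilon)\ln(1+\alpha\varepsilon)$ for $\alpha>0$, the value $t=\varepsilon$ is the worst up to a constant factor. Hence $\kappa=\Theta(y/\varepsilon)$, where $y(e^y-1)=\varepsilon^2N$. This gives $\kappa=\Theta(\varepsilon^{-1}\ln(1+\varepsilon\sqrt N))$.

This expression is decreasing in $\varepsilon$. So for $\varepsilon\le\varepsilon_0$ and $N\ge\varepsilon_0^{-4}$, it is at least $\ln N/(4\varepsilon_0)$, and Part 2 applies if $\varepsilon_0$ is small enough. For $N<\varepsilon_0^{-4}$, both sides of the claimed estimate are $\Theta(1)$. ∎

**The additive term.** Take one group of $N$ agents with entitlement $1/2$, and $N$ single agents with entitlement $1/(2N)$ each. Condition (1) at $t=1/2$ gives $\kappa=\Omega(\ln N)$. We show that nevertheless $\mathrm{PROP}=O(1)$.

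By Lemma 4, we may work with rows after doubling the group sizes. Start with all slacks equal to $2D$. While some remaining good has $\sum_{a\in N_1}a(g)c_a^{-2}>1/D$, give it to the first group and add $a(g)/2$ to the slack of each $a\in N_1$. Each such gift lowers $\sum_{a\in N_1}1/c_a$ by at least $1/(4D)$, and this sum starts at $N/D$. So there are at most $4N$ gifts, and together they cost each row of the other groups at most $2$.

Now apply Theorem 7 to the remaining goods, with a sufficiently small common rate $\theta$ and targets $p_i=w_i\mathbf 1/(1+D\theta)$. The resulting error is at most $2D+3$. Thus $\kappa=O(\mathrm{PROP})$ fails in general.
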